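# Information Elicitation Without a Central Pool: Paying by the Distance to a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized Information Elicitation Without Verification (IEWV), crowd members pay for one another's effort, but the money still passes through one pool that reads every report. We ask what remains possible without that pool. Members sit on a connected network and report once to their neighbors. Each link holds a two-member pool, which must be split in full between its ends using only reports that both can see.

Suppose that member $i$ needs a monetary incentive $\delta_i>0$ per task. If the network has no triangle, no deposit sustains full effort. Otherwise, as the number of tasks grows, the least deposit per task that makes full effort and truthful reporting an equilibrium converges to $\sum_i\delta_i(1+h_i)$, where $h_i$ is the distance from $i$ to the nearest triangle. With a central pool, or with verified effort, the limit is $\sum_i\delta_i$. The formula holds in the binary model of Chen, Huang, and Huang. For members who care only about money and effort, it holds for all finite signals that satisfy the Crémer–McLean condition on each link.

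For one binary task and equal abilities, we find an optimal mechanism on every network. When contributions are small and voluntary and idle members vote at random, we also characterize the networks whose best equilibrium has majority accuracy tending to one. A large square grid does no better than a coin toss, but adding one diagonal takes its limiting accuracy to one.

## I. Introduction

### A. Motivations

A crowd gives a good answer only if enough of its members study the question. When the answer cannot be checked, their effort must be rewarded by comparing their reports [3], [4].

Chen, Huang, and Huang [1] pointed out that many teams have no platform to supply these rewards. They let two members fund an incentive pool themselves, and compared Equal Allocation (EA), Output Agreement (OA), and the Shapley Value (SV) as ways to divide it. Their journal version [2] treats larger teams under EA and OA. Related work designs payments for jurors from the outcome of the whole vote [5].

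One central entity survives in these designs: the pool itself. Somebody holds all the money and reads all the reports. This is harmless for two members, since each sees everything. It is a strong requirement for researchers who deal only with their coauthors, or for nodes that settle through bilateral payment channels. We therefore take the two-member team of [1] as a building block and place one on every link of a network.

Several earlier ideas bear on this setting.

- **Budget balance.** Balanced payments obstruct team incentives [6], particularly when different members' deviations look alike [7]. Peer prediction avoids the obstacle by charging a member's reward to third parties [3]. Our identity for triangle-free networks is a form of the known fact that regrets have a nonnegative sum in constant-sum polymatrix games [8], [9, Prop. 3.2].
- **Local contracts.** Ambrus, Gao, and Milán [10] study risk sharing with bilateral contracts on commonly observed information, and we adopt their constraint. Flows and network dimension govern the insurance model of [11], and common neighbors support the favor exchange of [12].

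To our knowledge, this literature does not determine how much money unverifiable effort requires on a network, or which networks can make majority voting accurate.

**Key Question 1.** *Which networks of two-member pools can sustain effort, and what is the least total deposit?*

**Key Question 2.** *On which networks can a large crowd, funded by its own members, reach the correct answer?*

### B. Key Contributions

- *Optimal Single-Task Mechanism:* For the binary task of [1], a variant of OA is optimal on every network. Links in triangles create incentives, while other links only move them from one member to another (Theorem 1).
- *Distance Formula:* If every member needs a monetary incentive and the network has a triangle, the least deposit per task tends to $\sum_i\delta_i(1+h_i)$ over many tasks. Signals and costs may be heterogeneous, under the conditions stated in the abstract (Theorem 2).
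- *Network Jury Theorem:* For small fixed contributions and random idle votes, the best equilibrium accuracy tends to one exactly when, for every $\varepsilon>0$, far more than $\sqrt n$ of the $n$ members lie within $\varepsilon\sqrt n$ hops of a triangle. We also find the exact worst-case limit among networks that have a triangle (Theorem 3).
- *Performance Comparison:* Over many tasks, giving up either verified effort or the central pool costs nothing asymptotically. Giving up both multiplies the deposit by one plus the weighted mean distance to a triangle (Corollary 1).

The lower bounds cover all mechanisms in our model. The constructions give existence of an equilibrium, not uniqueness.

Section II sets up the model, and Section III proves the three theorems. Sections IV and V give comparisons and examples, and Section VI concludes.

## II. Model

### A. Members' Decisions and Payoffs

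*1) Task and Members:* The members $\mathcal M=\{1,\dots,n\}$, $n\ge2$, are the vertices of a connected graph $G$. Let $h_i$ be the distance from $i$ to the nearest member of a triangle, with $h_i=\infty$ if there is no triangle. The ground truth $x$ is uniform on $\{1,-1\}$.

*2) Effort and Reports:* A member who works ($e_i=1$) pays $c>0$ and observes a signal that equals $x$ with probability $a\in(1/2,1]$. Signals are independent given $x$. We write $\theta=2a-1$.

Members then report simultaneously, and each report $x_i\in\{1,-1\}$ is seen by the reporter's neighbors. The team solution $x_T$ is the majority of all reports, with ties broken by a fair coin.

*3) Two-Member Pools:* Each link $\ell=\{i,j\}$ holds a pool of size $B_\ell\ge0$. Its *owners* are $i$ and $j$, and its *witnesses* are their common neighbors. An allocation rule gives the owners fractions $p_{\ell,i},p_{\ell,j}\ge0$ with sum one. These may depend only on the reports of the owners and witnesses. In particular, they cannot depend on $x_T$. The *deposit* is $B=\sum_\ell B_\ell$.

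The requirement that the fractions sum to one is the budget balance property of [1], imposed link by link. It excludes rules that discard money, which the two owners would both want to renegotiate. Several pools on one link can be merged into a single pool, so we use several when convenient.

*4) Member's Payoff:* Member $i$ has valuation $V_i\in[V_L,V_H]$, where $V_L>0$, and contributes $d_i$. Her payoff is

$$U_i=V_i\Pr(x_T=x)+\sum_{\ell\ni i}B_\ell\,\mathbb E[p_{\ell,i}]-d_i-c\,e_i .$$

### B. Two-Stage Game Formulation

A *local mechanism* specifies an allocation rule for each link and the proportions in which contributions are divided among the links.

**Game 1 (Stage I).** Each member publicly chooses $d_i\in\{0,D\}$, where $D>0$ is fixed. The contributions fill the pools in the specified proportions.

**Game 2 (Stage II).** Each member privately chooses her effort and then reports.

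**Definition 1 (Equilibrium).** A Stage II profile is *honest* if each member $i$ independently works with some probability $\pi_i$, reports her signal if she works, and otherwise reports a fair coin. A Stage II equilibrium is an honest profile from which no member gains by any change of effort or report. A two-stage equilibrium is a subgame-perfect equilibrium with such a profile in every Stage II subgame.

Honest play is the behavior considered in [1]. Sections III-A and III-B ask how large a deposit Stage II needs. Section III-C asks whether members will supply it.

### C. Incentive Allocation Mechanisms

*1) Witnessed Agreement (WA):* Under *WA for $i$* on the link $\{i,j\}$, the reference answer is the strict majority of the witnesses. If there is no strict majority, including when there are no witnesses, the reference answer is $x_j$. Member $i$ takes the pool if she matches the reference answer. Otherwise $j$ takes it.

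*2) Mechanism Properties:* Fix a profile. To *resample* $i$ is to replace her report by an independent draw from its own distribution. Let $g_{\ell,i}$ be the resulting fall in $\mathbb E[p_{\ell,i}]$, and call

$$g_i=\sum_{\ell\ni i}B_\ell\, g_{\ell,i}$$

her *incentive*. Let $\Delta_i\ge0$ be the fall in team accuracy when $i$ switches from truthful work to a coin. Her *deficit* is $\delta_i=c-V_i\Delta_i$. Since she can always toss a coin without working, every Stage II equilibrium satisfies

$$g_i\ge\pi_i\delta_i\qquad\text{for all }i. \tag{1}$$

The first lemma applies to reports from any finite sets, with any joint distribution.

**Lemma 1 (Conservation of Incentives).** *If $G$ has no triangle, then $\sum_i g_i=0$. If $G$ has a triangle, then*

$$B\ \ge\ \sum_i\Big(1+\frac{h_i}{\kappa}\Big)g_i . \tag{2}$$

*Here $\kappa>0$ is any bound on the total variation distance between the joint law of two neighbors' reports and the product of their marginals. One can always take $\kappa=1$. For honest play on one task, one can take $\kappa=\theta^2/2$.*

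*Proof.* Fix $\ell=\{i,j\}$, put $p=p_{\ell,i}$, and let $\mathbb E^{(i)}$ denote expectation after resampling $i$. Then

$$g_{\ell,i}=\mathbb Ep-\mathbb E^{(i)}p,\qquad g_{\ell,j}=\mathbb E^{(j)}p-\mathbb Ep .$$

Hence $g_{\ell,i}+g_{\ell,j}\le1$.

If $\ell$ has no witness, $p$ depends only on $(x_i,x_j)$. Resampling either owner gives this pair the same product law. Thus $g_{\ell,i}=-g_{\ell,j}$ and $|g_{\ell,i}|\le\kappa$. Summing over links proves the triangle-free case.

Otherwise, put $\lambda_i=1+h_i/\kappa$. On a witnessed link, both weights equal one. On any other link, they differ by at most $1/\kappa$. In both cases $\lambda_ig_{\ell,i}+\lambda_jg_{\ell,j}\le1$. Multiplying by $B_\ell$ and summing gives (2).

Finally, two honest reports have law $\frac14(1+\theta^2\pi_i\pi_jx_ix_j)$, which is within $\theta^2/2$ of the product law. ∎

Two disagreeing members cannot tell which of them was idle. Whatever their pool adds to one member's incentive is therefore taken from the other's.

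**Lemma 2 (Best Response).** *Suppose that every rule is unchanged when all reports are negated, and that the other members play honestly. Evaluate $g_i$ with $i$ working truthfully. Then truthful work is a best response if and only if $g_i\ge\delta_i$.*

*Proof.* Put $y_j=xx_j$. Payments and expected team accuracy are functions of $(y_1,\dots,y_n)$. Whatever $i$ does, $y_i$ is independent of the other coordinates. Her payoff before effort cost is therefore affine in $\mathbb Ey_i$, with slope $(g_i+V_i\Delta_i)/\theta$. Without effort, $\mathbb Ey_i=0$. With effort, $\mathbb Ey_i\in[-\theta,\theta]$, and truthful reporting gives $\theta$. The claim follows. ∎

One might hope to replace witnesses by letting owners tell each other what they have seen. This does not help.

**Proposition 1 (Hearsay).** *Let the owners of each link hold a finite private conversation after reporting, and let their split also depend on its transcript. The efforts and reports of any equilibrium then form an equilibrium of a mechanism with the same pools and no conversation.*

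*Proof.* Given the reports that both owners see, their conversation is a finite constant-sum game. Use its value as the new allocation rule. By the minimax theorem, a member can secure these values on all her links, whatever her partners know.

Her expected receipts in the original equilibrium are thus at least those under the new rules. Both sets of receipts sum to $B$, so equality holds for every member. A profitable deviation under the new rules, followed by minimax play, would then be profitable in the original game. ∎

## III. Equilibrium Analysis

### A. Equilibrium with One Task

Let $B^*$ be the least deposit for which some allocation rules make full effort a Stage II equilibrium, with $B^*=\infty$ if none exists. In this subsection, all quantities are evaluated at full effort.

For a link $\ell$, let $q_\ell$ be the accuracy of its witnesses' majority with fair tie-breaking, and let $\tau_\ell$ be the probability that they tie. Without witnesses, $q_\ell=1/2$ and $\tau_\ell=1$. Define

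$$\alpha_\ell=\theta\big(q_\ell-\tfrac12\big),\qquad \beta_\ell=\tfrac12\theta^2\tau_\ell .$$

**Lemma 3 (Optimal Rule on a Link).** *WA for $i$ gives $(g_{\ell,i},g_{\ell,j})=(\alpha_\ell+\beta_\ell,-\beta_\ell)$. Moreover, every rule and all $\lambda_i\ge\lambda_j\ge0$ satisfy*

$$\lambda_ig_{\ell,i}+\lambda_jg_{\ell,j}\le\alpha_\ell\lambda_i+\beta_\ell(\lambda_i-\lambda_j). \tag{3}$$

*Proof.* Under WA, $p_{\ell,i}=(1+x_iw)/2$, where $w$ is the reference answer. Strict witness majorities contribute $\alpha_\ell$ to $\frac12\mathbb E[x_iw]$, and ties contribute $\beta_\ell$. Resampling $i$ removes both terms. Resampling $j$ removes only the second, which benefits $j$. This proves the first claim.

For (3), condition on the witnesses' reports and let $m$ be the conditional mean of $x$. The owners' reports have conditional law

$$\tfrac14\big(1+\theta mx_i+\theta mx_j+\theta^2x_ix_j\big).$$

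The conditional contribution to the left side of (3) is therefore $\sum_{x_i,x_j}p_{\ell,i}\,\omega$, where

$$\omega=\frac\theta4\Big[m(\lambda_ix_i-\lambda_jx_j)+\theta(\lambda_i-\lambda_j)x_ix_j\Big].$$

Since $\sum\omega=0$ and $p_{\ell,i}\in[0,1]$, this contribution is at most $\frac12\sum|\omega|$. Grouping the terms with $x_i=x_j$ and those with $x_i=-x_j$, we obtain

$$\frac12\sum|\omega|=\frac\theta4\Big[(\lambda_i-\lambda_j)\max\{|m|,\theta\}+\max\{|m|(\lambda_i+\lambda_j),\ \theta(\lambda_i-\lambda_j)\}\Big].$$

At a tie, $m=0$, and this equals $\theta^2(\lambda_i-\lambda_j)/2$. At a strict majority, Bayes' rule gives $|m|\ge\theta$, and it equals $\theta|m|\lambda_i/2$. The sign of $m$ is that of the witnesses' majority, so $\mathbb E|m|=2q_\ell-1$. Taking expectations gives (3). ∎

Each unit of deposit can thus create $\alpha_\ell$ units of incentive and move $\beta_\ell$ units across the link.

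**Theorem 1 (Least Deposit for One Task).** *Let $\Lambda$ be the set of vectors $\lambda\ge0$ such that*

$$\alpha_\ell\max\{\lambda_i,\lambda_j\}+\beta_\ell|\lambda_i-\lambda_j|\le1\qquad\text{on every link }\ell=\{i,j\}.$$

*Then $B^*=\sup_{\lambda\in\Lambda}\sum_i\lambda_i\delta_i$. When finite, it is attained using only WA pools. Furthermore:*

*(a) If $G$ has no triangle, then $B^*<\infty$ if and only if $\sum_i\delta_i\le0$.*

*(b) If $G$ has a triangle, then $B^*<\infty$. There are prices $\lambda_i^*$, depending only on $G$ and $a$, such that $B^*=\sum_i\lambda_i^*\delta_i$ whenever all $\delta_i\ge0$. They satisfy*

$$\frac2\theta+\frac{2h_i}{\theta^2}\ \le\ \lambda_i^*\ \le\ \frac{2(1+h_i)}{\theta^2}. \tag{4}$$

*The upper bound is an equality if no link has more than one witness.*

*Proof.* For any mechanism sustaining full effort and any $\lambda\in\Lambda$, (1) and (3) give

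$$\sum_i\lambda_i\delta_i\le\sum_i\lambda_ig_i\le B.$$

Conversely, place a pool of size $b_{ij}\ge0$ with WA for $i$ on each link, in each direction. By Lemmas 2 and 3, full effort is an equilibrium if

$$\sum_{j:\ \ell=\{i,j\}\in G}\big[(\alpha_\ell+\beta_\ell)b_{ij}-\beta_\ell b_{ji}\big]\ge\delta_i\qquad\text{for all }i.$$

Minimize $\sum b_{ij}$ subject to these constraints. The dual program maximizes $\sum_i\lambda_i\delta_i$ over $\lambda\ge0$ subject to

$$(\alpha_\ell+\beta_\ell)\lambda_i\le1+\beta_\ell\lambda_j\qquad\text{for all ordered adjacent pairs }(i,j). \tag{5}$$

These constraints define $\Lambda$, which contains $0$. Strong duality proves the formula, including the infinite case.

(a) Here the constraints are $|\lambda_i-\lambda_j|\le2/\theta^2$. Since $G$ is connected, every feasible vector is within a bounded distance of a nonnegative constant vector. All such constant vectors are feasible. The supremum is therefore finite exactly when $\sum_i\delta_i\le0$.

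(b) On a witnessed link, $\mathbb E|m|\ge\mathbb E[mx_k]=\theta$ for any witness $k$. Hence $\theta^2/2\le\alpha_\ell\le\theta/2$. Every $\lambda\in\Lambda$ thus has $\lambda_i\le2/\theta^2$ when $h_i=0$. A shortest path to a triangle uses only unwitnessed links, and each adds at most $2/\theta^2$. So all of $\Lambda$ obeys the upper bound in (4).

The set $\Lambda$ is compact, and by (5) it is closed under coordinatewise maxima. It therefore has a greatest element $\lambda^*$, which is optimal whenever all $\delta_i\ge0$.

The vector on the left of (4) lies in $\Lambda$, which gives the lower bound. A link with exactly one witness has $(\alpha_\ell,\beta_\ell)=(\theta^2/2,0)$. If no link has more, the vector on the right of (4) also lies in $\Lambda$. ∎

By (a), a triangle-free team can sustain full effort only if its members are, on average, willing to work unpaid. By (b), one triangle anywhere removes this restriction, but incentives must be carried from it to each member, at a cost per hop.

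### B. Equilibrium with Many Tasks

We now allow $K$ independent and identically distributed tasks, with payoffs added across tasks. A member chooses effort task by task, possibly after seeing some of her signals. All members then submit their reports simultaneously. A pool may use the reports of its owners and witnesses on all tasks.

We consider two settings.

- **Setting A.** The model is that of Section II, with individual accuracies $a_i\in(1/2,1]$ and costs $c_i$. Every deficit $\delta_i=c_i-V_i\Delta_i$, evaluated at full effort, is positive.
- **Setting B.** The signals $(s_1,\dots,s_n)$ for a task have any joint law on finite sets, each with at least two values, all of positive probability. Member $i$ pays $c_i>0$ to see $s_i$ and reports a signal value. She cares only about money and effort, so $\delta_i=c_i$. For all adjacent $i,j$, no belief $\Pr(s_j=\cdot\mid s_i=s)$ is a convex combination of the beliefs for the other values of $s_i$.

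The last assumption is the Crémer–McLean condition [13]. For binary signals it says only that neighbors' signals are dependent, so it also holds in Setting A.

Let $B^*(K)$ be the infimum of the deposits for which full effort and truthful reporting on all tasks can be a Nash equilibrium of Stage II.

**Theorem 2 (Distance Formula).** *In either setting, if $G$ has no triangle, then $B^*(K)=\infty$ for every $K$. If $G$ has a triangle, then $B^*(K)\ge K\sum_i\delta_i(1+h_i)$ for every $K$, and*

$$\lim_{K\to\infty}\frac{B^*(K)}K=\sum_i\delta_i(1+h_i).$$

The construction uses a *routing forest*, which assigns each member a *reference* $\rho(i)$ and a *partner*.

- If $h_i>0$, both are the same neighbor, one hop closer to a triangle. We call $i$ a *child* of that neighbor.
- If $h_i=0$, they are the two other members of a triangle containing $i$.

In either case, a pool owned by $i$ and her partner may depend on the reports of $i$ and $\rho(i)$. Given weights $w_i$, define $F_i=w_i+\sum_{j\text{ child of }i}F_j$. Each $w_i$ is counted at $i$ and at her $h_i$ ancestors, so

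$$\sum_iF_i=\sum_iw_i(1+h_i). \tag{6}$$

*Proof of Theorem 2.* A member can skip all tasks and resample her entire report vector. Equilibrium therefore requires $g_i\ge K\delta_i>0$. Lemma 1 with $\kappa=1$ gives both the impossibility and the lower bound.

For the upper bound, fix $\varepsilon>0$ and take a routing forest with $w_i=\delta_i$. We combine the separating scores of [13] with a statistical review of many tasks, in the spirit of [14], [15]. The tolerance of the review widens with each hop from a triangle.

*Step 1: Scores.* By strict separation, for each report $r$ there is a function $S_i(r,\cdot)$ such that $\mathbb E[S_i(r,s_{\rho(i)})\mid s_i=s]$ is zero for $s=r$ and negative for $s\ne r$. Its unconditional mean is then negative as well. Scale these functions so that all the negative means are at most $-1$, and let $L\ge1$ bound all $|S_i|$. Define

$$Z_i=\frac1K\sum_{t=1}^KS_i(x_{i,t},x_{\rho(i),t}),\qquad \gamma=K^{-1/4},\qquad \eta_i=(2L)^{h_i-n}\le1,$$

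$$f_i(z)=\min\Big\{1,\ \max\Big\{0,\ 1+\frac{z-\gamma}{\eta_i}\Big\}\Big\}.$$

Give $i$ and her partner a pool of size $(1+\varepsilon)KF_i$, from which $i$ receives the fraction $f_i(Z_i)$. By (6), the deposit is $(1+\varepsilon)K\sum_i\delta_i(1+h_i)$.

*Step 2: A deviator's own pool.* Let $i$ deviate arbitrarily. Condition throughout on her efforts, observed signals, and reports. Suppose that she skips or misreports $uK>0$ tasks, and put $\mu=\min\{1,u/\eta_i\}$. Then $\mu\ge u$.

Let $Z_i^\circ$ be the score she would obtain by reporting her true signals, including those she did not observe. Her choices depend only on signals she observed. Hence the tasks remain conditionally independent, and skipped tasks keep their prior law. It follows that

$$\mathbb EZ_i^\circ=0,\qquad \mathbb EZ_i\le-u,\qquad |Z_i-Z_i^\circ|\le2Lu,$$

and both scores have variance at most $L^2/K$. We claim that, uniformly over deviations as $K\to\infty$,

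$$\mathbb E[f_i(Z_i^\circ)-f_i(Z_i)]\ge(1-o(1))\,\mu. \tag{7}$$

First suppose $u\ge\eta_i/(4L)$. The function $f_i$ is nondecreasing and $1/\eta_i$-Lipschitz. The variance bounds give

$$\mathbb Ef_i(Z_i^\circ)\ge1-o(1),\qquad \mathbb Ef_i(Z_i)\le f_i(-u)+o(1)\le1-\mu+o(1).$$

Since $\mu\ge1/(4L)$, (7) follows.

Now suppose $u<\eta_i/(4L)$, and take $K$ so large that $\gamma\le\eta_i/4$. On the event $|Z_i^\circ|\le\gamma$, the score $Z_i^\circ$ lies on the sloping part of $f_i$. Also $Z_i\ge-\gamma-\eta_i/2\ge\gamma-\eta_i$, so $Z_i$ does not lie below that part. Thus

$$f_i(Z_i^\circ)-f_i(Z_i)\ge(Z_i^\circ-Z_i)/\eta_i .$$

By Chebyshev's inequality, the complementary event has probability at most $L^2K^{-1/2}$. On it, each side of this inequality has absolute value at most $2Lu/\eta_i$. The expectation in (7) is therefore at least $(1-4L^3K^{-1/2})u/\eta_i$, which proves the claim.

*Step 3: Her other pools.* The deviation changes each child's score $Z_j$ by at most $2Lu$. Since $\eta_j=2L\eta_i$, it changes $f_j(Z_j)$ by at most $\mu$. Any remaining pool she owns belongs to a triangle member whose reference is someone else, so it ignores her reports. For large $K$, her expected monetary loss is at least

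$$(1+\varepsilon)K\mu\Big[(1-o(1))F_i-\sum_{j\text{ child of }i}F_j\Big]=(1+\varepsilon)K\mu\,[\delta_i-o(1)]\ \ge\ Ku\,\delta_i .$$

*Step 4: Nonmonetary gains.* Skipping a task gains $\delta_i$. Misreporting an observed signal gains nothing in Setting B. In Setting A it loses $2V_i\Delta_i$, because accuracy is affine in her probability of being correct, as in Lemma 2.

Her total nonmonetary gain is thus at most $Ku\,\delta_i$. Averaging over the conditioning shows that no deviation is profitable. Letting $\varepsilon\to0$ completes the proof. ∎

In the limit, the strength of the correlation between reports no longer matters. A member's incentive must be backed by money once in a triangle, and once more on each link between that triangle and her.

### C. Equilibrium in a Large Self-Funded Crowd

We return to one task and to the full two-stage game. Fix $a,c,D,V_L,V_H$, and consider connected networks $G_n$ with $n\to\infty$ members.

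Let $P_n^*$ be the supremum of team accuracy over all local mechanisms and their two-stage equilibria. Let $N_n(r)$ count the members with $h_i\le r$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Network Jury Theorem).**

*(a) If $G_n$ has no triangle and $n$ is sufficiently large, nobody works in any Stage II equilibrium, whatever the deposit. Hence $P_n^*=1/2$.*

*(b) Suppose $D<V_L/2$. Then $P_n^*\to1$ if and only if*

$$\frac{N_n(\varepsilon\sqrt n)}{\sqrt n}\to\infty\qquad\text{for every }\varepsilon>0. \tag{8}$$

*(c) Put $P_0=\Phi\big(\theta^2\sqrt{D/c}\,\big)$ and suppose $D<V_L(P_0-1/2)$, which holds for all sufficiently small $D$. If every $G_n$ has a triangle, then $\liminf P_n^*\ge P_0$. If $G_n$ is a triangle with a path attached at one endpoint, then $P_n^*\to P_0$.*

We first relate accuracy to effort, and then construct equilibria.

**Lemma 4 (Team Accuracy).** *Put $k=\sum_i\pi_i$. Uniformly over honest profiles,*

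$$\Pr(x_T=x)=\Phi(\theta k/\sqrt n)+o(1),\qquad \max_i\Delta_i=o(1).$$

*Proof.* The margin $Y=\sum_ixx_i$ is a sum of independent signs. Its mean is $\theta k$, and its variance lies in $[n-\theta k,\,n]$. Also $\Delta_i\le\Pr(|Y|\le2)$, since $i$ matters only when the other members' margin is at most one in absolute value.

If $\theta k\ge n^{2/3}$, Chebyshev's inequality gives $\Pr(Y\le2)=o(1)$, and both claims follow. Otherwise the variance is $n(1-o(1))$, and both follow from the Berry–Esseen theorem. ∎

For the next lemma, let $W$ be a set of members such that every component of the subgraph induced by $W$ contains a triangle. Let $h_i^W$ be the distance to a triangle within that subgraph. Let $P(W)$ be the accuracy when exactly $W$ works, and put

$$B(W)=\frac{2c}{\theta^2}\sum_{i\in W}(1+h_i^W).$$

**Lemma 5 (Voluntary Funding).** *For all sufficiently large $n$, the following holds. If*

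$$\lceil B(W)/D\rceil\le n-|W|\qquad\text{and}\qquad D\le V_L\big(P(W)-\tfrac12\big),$$

*then some local mechanism has a two-stage equilibrium in which exactly $W$ works.*

*Proof.* Take a routing forest within $W$, with $w_i=c$. Give $i$ and her partner a pool that $i$ takes if $x_i=x_{\rho(i)}$ and her partner takes otherwise. Divide contributions in proportion to the $F_i$. By (6), a deposit $\sigma B(W)$ gives this pool size $2\sigma F_i/\theta^2$.

If $W$ works, a member's own pool gives her incentive $\sigma F_i$, and each child $j$'s pool subtracts $\sigma F_j$. Hence $g_i=\sigma c$. By Lemma 2, she is willing to work whenever $\sigma\ge1$. Members outside $W$ own no money in any pool. They prefer not to work, since $V_H\Delta_i<c$ by Lemma 4.

For every $\sigma$, it is also a Stage II equilibrium for nobody to work. When all others toss coins, a member's report does not affect her expected receipts.

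Choose a set $C$ of $\lceil B(W)/D\rceil$ contributors outside $W$. As in provision-point games [16], we make each of them decisive: $W$ works if everyone in $C$ contributes, and otherwise nobody works. A contributor who withdraws saves $D$ and loses $V_i(P(W)-1/2)\ge D$. Any other member who contributes leaves efforts unchanged and recovers at most the $D$ that she adds. ∎

*Proof of Theorem 3.* By Lemma 4, $\delta_i=c-o(1)$ uniformly over members and honest profiles.

(a) By (1) and Lemma 1, $\sum_i\pi_i\delta_i\le\sum_ig_i=0$. For large $n$, this forces every $\pi_i=0$.

For networks with a triangle, every subgame has $B\le nD$. Combining (1) with (2) at $\kappa=\theta^2/2$ shows that each Stage II equilibrium satisfies

$$\sum_i\pi_ih_i\le(1+o(1))\frac{\theta^2D}{2c}\,n. \tag{9}$$

(b) Suppose that (8) fails. Then for some $\varepsilon>0$, we have $N_n(\varepsilon\sqrt n)=O(\sqrt n)$ along a subsequence. Part (a) covers its triangle-free networks. For the others, (9) gives

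$$k\le N_n(\varepsilon\sqrt n)+\frac{\sum_i\pi_ih_i}{\varepsilon\sqrt n}=O(\sqrt n).$$

By Lemma 4, accuracy is bounded away from one along this subsequence.

Conversely, assume (8). Fix $z$ so large that $D<V_L(\Phi(\theta z)-1/2)$, and then fix $\varepsilon<\theta^2D/(4cz)$. Select the $k=\lceil z\sqrt n\rceil$ members with the smallest $h_i$. For large $n$, they all have $h_i\le\varepsilon\sqrt n$. For each selected member with $h_i=0$, add the other members of one triangle containing her.

The resulting set $W$ has between $k$ and $3k$ members. It satisfies $h_i^W=h_i$, because every member closer to a triangle than a selected member is also selected. For large $n$,

$$B(W)\le\frac{2c}{\theta^2}\big(3k+k\varepsilon\sqrt n\big)\le\frac{nD}2 .$$

Lemmas 4 and 5 give $\liminf P_n^*\ge\Phi(\theta z)$. Now let $z\to\infty$.

(c) Fix a triangle. Let $W$ consist of the $k=\lfloor(1-\varepsilon)\theta\sqrt{nD/c}\rfloor$ members closest to it. In order of distance, the $j$th has $1+h^W_i\le j$. Therefore

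$$B(W)\le\frac{c\,k(k+1)}{\theta^2}=\big((1-\varepsilon)^2+o(1)\big)nD .$$

For small $\varepsilon>0$, Lemma 5 applies and yields limiting accuracy $\Phi((1-\varepsilon)\theta^2\sqrt{D/c})$. Letting $\varepsilon\to0$ gives the lower bound.

On the triangle with a path, three members have $h_i=0$, and one member lies at each further distance. Any honest profile with $k=\sum_i\pi_i\ge3$ thus has $\sum_i\pi_ih_i\ge(k-3)^2/2$. By (9), $k\le(1+o(1))\theta\sqrt{nD/c}$. Lemma 4 gives $\limsup P_n^*\le P_0$. ∎

The path is a borderline case because two scales coincide. It takes about $\sqrt n$ workers to compete with the noise of the idle votes. Supplying incentives to $\sqrt n$ workers along a line takes a deposit of order $n$, which is the order of what the crowd can contribute.

A square grid has no triangle, so its accuracy is exactly $1/2$ for large $n$. After one diagonal is added, a positive fraction of its members lie within $\varepsilon\sqrt n$ hops of a triangle. Condition (8) then holds, and $P_n^*\to1$ whenever $D<V_L/2$.

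## IV. Mechanism Performance Comparison

In [1], SV relies on observed effort, and all three mechanisms use a pool that sees every report. The next result separates these two advantages.

**Corollary 1 (Verification and Centralization Are Substitutes).** *In Setting A or B, let $G$ contain a triangle. As $K\to\infty$, the least deposit per task that sustains full effort and truthful reporting has the following limits.*

| | Central pool | Two-member pools |
|---|---|---|
| **Effort verified** | $\sum_i\delta_i$ | $\sum_i\delta_i$ |
| **Reports only** | $\sum_i\delta_i$ | $\sum_i\delta_i(1+h_i)$ |

*Proof.* A member who skips every task can gain $K\delta_i$ apart from payments, and her receipts remain nonnegative. Her expected equilibrium receipts must therefore be at least $K\delta_i$. This gives the lower bound $\sum_i\delta_i$ in every case.

With verified effort, let $i$ share a pool of size $K\delta_i$ with a neighbor. She receives $\delta_i$ for each task she works on, and the neighbor receives the rest. Step 4 in the proof of Theorem 2 shows that no deviation pays.

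A central pool can run the construction of Theorem 2 with any neighbor as the reference and any third member as the partner. No member then has children, so $F_i=\delta_i$. The remaining entry is Theorem 2. ∎

The limiting cost of decentralization thus vanishes exactly when every member belongs to a triangle. This does not require a dense network, since a chain of triangles suffices.

## V. Numerical Results

We evaluate the formulas at $a=0.8$, the value used in [1]. The table gives the least deposit per task and per unit of total deficit, for seven members with equal positive deficits.

| Network | One task | Many tasks |
|---|---|---|
| Complete graph | 3.77 | 1 |
| Three triangles sharing one member | 5.56 | 1 |
| Star with two leaves joined | 8.73 | 1.57 |
| Triangle with a path attached | 13.49 | 2.43 |
| Cycle | $\infty$ | $\infty$ |

**Observation 1.** *The number of links does not determine the deposit.* The last three networks each have seven links.

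Next take the two-member example of [1], with $V_L=1$, $V_H=2$, and $c=0.18$. The deficits are $\delta_L=0.03$ and $\delta_H=-0.12$. OA gives each member incentive $\theta^2/4$ per unit of deposit, so it needs a pool of $1/3$. Theorem 1 gives $B^*=2\delta_L/\theta^2=1/6$.

**Observation 2.** *In this example, WA sustains both members' effort with half the deposit of OA and discards no money.* It does so by moving part of the high-valuation member's surplus incentive to her partner.

Finally, keep these parameters, take $D=0.1$, and let $n\to\infty$. The hypotheses of Theorem 3 hold. The limiting best accuracy is $0.5$ on a square grid, about $0.606$ on a triangle with a path, and $1$ on a square grid with one diagonal.

## VI. Conclusion

We replaced the incentive pool of decentralized IEWV by balanced two-member pools on a network. Such pools create incentives only inside triangles, and elsewhere they carry incentives at a cost per hop. This yields an optimal single-task mechanism, an exact many-task deposit formula, and a characterization of the networks on which a self-funded majority can be accurate.

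The model has limits that suggest further work. Our equilibria guard against individual deviations only, and the Stage I construction makes every contributor decisive. The $\sqrt n$ scale in Theorem 3 comes from counting idle members' random votes, as in [1]. Finally, although private hearsay does not help, authenticated forwarding or a contractible public tally would supply new witnesses. Weighing the cost of such communication against the deposit it saves remains open.
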